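# Rare Transitions and the Complexity of Dynamic Programming

Claude

*Autonomous unpublished manuscript*

We determine, up to constant factors, how many evaluations of the data a deterministic algorithm needs to solve two families of discounted stochastic control problems with Lipschitz data. Let $n$ and $m$ be the state and control dimensions, $d=2n+m$, $H=1/(1-\alpha)\ge 2$ the horizon, and $\varepsilon$ a sufficiently small tolerance. If the power $P^\theta$ of the transition density is Lipschitz, $0<\theta\le1$, the number is of order $(H^{1+\theta}/\varepsilon)^d$. If $\log P$ has a Lipschitz constant of order $L$, $2\le L\le H$, it is of order $k^{d-1}(HL/\varepsilon)^d$, where $k=\min\{L,\log H\}/\log L$; here nonadaptive algorithms need order $k$ times more. The lower bounds require the fixed Lipschitz constant of the data to be sufficiently large.

## 1. INTRODUCTION

Our subject is the amount of information needed to solve a stochastic control problem on a continuous state space, and its growth as the discount factor $\alpha$ tends to 1. With state space $S=[0,1]^n$ and control space $U=[0,1]^m$, the task is to approximate, within $\varepsilon$, the solution of

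$$J^*(x)=\min_{u\in U}\Big[g(x,u)+\alpha\int_S J^*(y)P(y|x,u)\,dy\Big],\qquad x\in S.\tag{1.1}$$

The cost $g$ and the transition density $P$ are Lipschitz and are accessible only through their values at chosen points. We write $H=1/(1-\alpha)$ and $d=2n+m$.

Chow and Tsitsiklis (1989) proved that a deterministic algorithm needs order $(H^2/\varepsilon)^d$ values in general, and order $(H/\varepsilon)^d$ under a mixing condition. The matching upper bounds come from uniform grids (Whitt, 1978; Chow and Tsitsiklis, 1991). These are still the reference results for this model; see the survey of Rawat (2026). Randomized algorithms (Rust, 1997) and simulator access (Belomestny, 2026) lead to different questions.

The larger lower bound is proved by hiding small pyramids of density in a region where $P$ was zero. It therefore uses two properties: the process does not mix, and the density may be steep where it is very small. We ask how much of the bound survives when the second property is restricted. For a sufficiently large Lipschitz constant and sufficiently small $\varepsilon$, we obtain the following answers.

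(a) If $P^\theta$ is Lipschitz, the complexity is of order
$$(H^{1+\theta}/\varepsilon)^d.\tag{1.2}$$
Every exponent of $H$ between the two known ones thus occurs, although each of these classes contains processes that do not mix at all. For example, a Lipschitz square root, which bounds the Fisher information of a transition, gives the exponent $3/2$.

(b) Suppose that $\log P$ has a Lipschitz constant of order $L$, with $2\le L\le H$, and let $k=\min\{L,\log H\}/\log L$. Uniformly in $L$, $H$ and $\varepsilon$, the complexity is of order
$$k^{d-1}(HL/\varepsilon)^d\ \text{ with adaptive queries},\qquad k^{d}(HL/\varepsilon)^d\ \text{ without}.\tag{1.3}$$
The two known orders reappear for constant $L$ and for $L=H$. For $L=\log H$, every fixed set of query points is suboptimal by the unbounded factor $\log H/\log\log H$.

The lower bounds in (b) need a new hard instance. Its process passes between two long-lived regions through about $k$ consecutive rare transitions, and errors in their probabilities accumulate. The upper bounds show that no instance is worse. They rest on convex functions built from the distribution of the values of $J^*$.

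The closest earlier work on sensitivity concerns entrywise perturbations of finite Markov chains and games (O'Cinneide, 1993; Solan, 2003; Thiede *et al.*, 2015). Those bounds involve the number of states or hitting probabilities of the particular chain. The total variance bound of Azar *et al.* (2013) corresponds to using a quadratic as the convex function in Section 4. Mathé and Novak (2007) found an advantage of adaptivity for log-Lipschitz densities in a different problem, randomized integration.

Section 2 gives the assumptions and the model. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 describes what remains open.

## 2. PROBLEM DEFINITION

Let $n\ge1$, $m\ge0$, $\alpha\in[1/2,1)$, $\varepsilon\in(0,1]$ and $K>0$. Lipschitz constants refer to the maximum norm. For a Lipschitz function $f$, we denote by $|\nabla f|$ the $\ell_1$ norm of its gradient. Inequalities involving gradients are meant almost everywhere. Logarithms are natural.

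**Assumption 2.1.** The functions $g$ and $P$ are $K$-Lipschitz, $|g|\le K$, $P\ge0$, and $\int_S P(y|x,u)\,dy=1$ for all $(x,u)$.

This is the general problem of Chow and Tsitsiklis (1989). Equation (1.1) then has a unique bounded solution, which is continuous. Moreover, $\|J^*\|_\infty\le KH$ and $P\le M$, where $M=1+K$.

### Further Assumptions

We add one of two conditions, with a parameter $\theta\in(0,1]$ or $L\ge2$.

**Assumption 2.2.** The function $P^\theta$ is $\theta K$-Lipschitz.

**Assumption 2.3.** The function $P$ is positive and $\log P$ is $KL$-Lipschitz.

In either case, the Lipschitz conditions on $P$ are together equivalent to
$$|\nabla P|\le K\,\omega(P),\tag{2.1}$$
where $\omega(p)=\min\{1,p^{1-\theta}\}$ under Assumption 2.2 and $\omega(p)=\min\{1,Lp\}$ under Assumption 2.3. To recover the assumptions from (2.1), differentiate $(P+t)^\theta$ or $\log(P+t)$ and let $t\downarrow0$. For $\theta=1$ we have $\omega\equiv1$, and nothing has been added to Assumption 2.1. In all cases $\omega$ is nondecreasing and $\omega(p)/p$ is nonincreasing.

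Under Assumption 2.3 we take $L\le H$ (see Remark 1 for larger $L$) and put
$$\gamma=\min\{L,\log H\},\qquad k=\gamma/\log L\ge1.\tag{2.2}$$

### Model of Computation

A query at $(y,x,u)$ returns $P(y|x,u)$ and $g(x,u)$. Algorithms are deterministic and know $\alpha$, $\varepsilon$ and the parameters of the class. An algorithm is *correct* if, on every instance of the class, it returns a piecewise constant function within $\varepsilon$ of $J^*$ in the maximum norm. It is *nonadaptive* if its query points are the same for all $(P,g)$. Only queries are counted.

Let $\mathbf C_{\rm pow}$ be the least worst-case number of queries of a correct algorithm under Assumptions 2.1 and 2.2. Let $\mathbf C_{\log}$ be the same quantity under Assumptions 2.1 and 2.3. A superscript "non" restricts the algorithm to be nonadaptive.

An *absolute constant* may depend on $n$, $m$, $K$ and $\theta$, but not on $\alpha$, $\varepsilon$ or $L$. A *numerical constant* depends on nothing. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. In Section 4 we prove, for every $K$, that
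$$\mathbf C^{\rm non}_{\rm pow}\lesssim\Big(\frac{H^{1+\theta}}{\varepsilon}\Big)^d,\qquad
\mathbf C_{\log}\lesssim k^{d-1}\Big(\frac{HL}{\varepsilon}\Big)^d,\qquad
\mathbf C^{\rm non}_{\log}\lesssim k^{d}\Big(\frac{HL}{\varepsilon}\Big)^d.\tag{2.3}$$

## 3. LOWER BOUNDS

We show that none of the bounds (2.3) can be improved. The idea of hiding pyramids under a poorly sampled control is due to Chow and Tsitsiklis (1989). We need a version in which the pyramids have unequal heights and may be confined to a thin band.

A *base instance* is one in which $P>0$, the data depend only on $x_1$ and $y_1$, and the assumptions of the class hold with $K/4$ in place of $K$. We describe it by functions $P(y|x)$ and $g(x)$ of scalar arguments. Since $P$ is continuous and positive, it has a continuous positive stationary density $\nu$.

**LEMMA 3.1.** *Let $K\ge8$, and let $c_0\in(0,1]$ be an absolute constant. Consider a base instance, intervals $X,Y\subset[0,1]$ of length at least $c_0$, and a band*
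$$B=\{(x,y): x\in X,\ |y-\ell(x)|\le b\}\subset[0,1]^2,$$
*where $\ell$ is affine and $|\ell'|\le2$. Let $\kappa\ge c_0/b$ satisfy $\omega(P)\le\kappa P$ everywhere. Suppose that, for all $(x,y)\in B$ and $y'\in Y$,*
$$P(y'|x)\ge P(y|x),\qquad J^*(y)-J^*(y')\ge c_0,\tag{3.1}$$
$$\nu(x)\,\omega(P(y|x))\,\big(J^*(y)-J^*(y')\big)\ge c_0\kappa/b.\tag{3.2}$$
*Put $Q=(H\kappa/\varepsilon)^d$. There are absolute constants $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, a correct algorithm run on this instance makes either at least $cQ$ queries in all, or at least $cbQ$ queries with $(x_1,y_1)\in B$. In particular, it makes at least $cbQ$ queries.*

*Proof.* Let $C_1$ be a large absolute constant, to be fixed at the end. If $\varepsilon_0$ is small enough, we can choose $\delta$ with $1/\delta$ an integer and
$$\frac{C_1\varepsilon}{H\kappa}\le\delta\le\frac{2C_1\varepsilon}{H\kappa},\qquad \delta\le\frac14\min\Big\{b,\,c_0,\,\frac1{K\kappa}\Big\}.$$
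Let $c_1=c_0^2/24$. Suppose that there are at most $c_1\delta^{-d}$ queries in all, and at most $c_1b\delta^{-d}$ in the band. Since $\delta^{-d}\asymp Q$, it suffices to reach a contradiction.

Divide $S\times S\times U$ into open cells of side $\delta$. A *row* consists of the cells that share an $x$-cube and a $u$-cube. We use only $x$-cubes whose first side lies in $X$; there are at least $(c_0/2)\delta^{-n}$ of them. Each of their rows has at least $b\delta^{-n}$ *upper* cells, on which $(x_1,y_1)\in B$, and at least $(c_0/2)\delta^{-n}$ *lower* cells, on which $y_1\in Y$. By (3.1), no cell is of both kinds.

Call a row *sparse* if it contains at most $(b/2)\delta^{-n}$ queries in the band and at most $(c_0/4)\delta^{-n}$ queries in all. The number of other rows is at most
$$(2c_1+4c_1/c_0)\delta^{-n-m}\le(c_0/4)\delta^{-n-m}.$$
Hence at least $(c_0/4)\delta^{-n}$ of our $x$-cubes have a sparse row. Select one such row for each of them. In every selected row, form at least $(c_0b/4)\delta^{-n}$ disjoint pairs, each made of an unqueried upper cell and an unqueried lower cell.

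For a cell with center $z$, let $\Pi_z(z')=(\delta/2-\|z'-z\|_\infty)_+$. Denote by $z^+$ and $z^-$ the upper and lower centers of a pair, and set
$$E=\sum_{\rm pairs}\omega(P(z^+))\,(\Pi_{z^-}-\Pi_{z^+}),\qquad \hat P=P+E.$$

We check that $(\hat P,g)$ belongs to the class. The two pyramids of a pair are translates in $y$, so $\int E\,dy=0$. Since $|\nabla\log P|\le K\kappa/4$, both $P$ and $\omega(P)$ vary by a factor of at most 2 on a cell. By (3.1), the coefficient $\omega(P(z^+))$ is therefore at most $2\omega(P)$ on both cells of its pair. It follows that $|E|\le\delta\kappa P\le P/2$ and
$$|\nabla\hat P|\le(K/4+2)\,\omega(P)\le(K/2+4)\,\omega(\hat P)\le K\omega(\hat P).$$

The two instances give the same answers to all the queries. Thus the solution $\hat J$ for $(\hat P,g)$ satisfies $\|D\|_\infty\le2\varepsilon$, where $D=J^*-\hat J$. If $\varepsilon\le c_0/8$, then for $y$ and $y'$ as in (3.1),
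$$\hat J(y)-\hat J(y')\ge\tfrac12\big(J^*(y)-J^*(y')\big).$$
In particular, $e(x,u)=-\int E(y|x,u)\hat J(y)\,dy$ is nonnegative everywhere.

Now let $x$ be within $\delta/4$ of the center of a selected $x$-cube, and let $u$ be the center of the corresponding $u$-cube. Each pyramid of that row has $y$-integral at least $(\delta/4)(\delta/2)^n$. On an upper cell, its coefficient is at least $\omega(P)/2$. Summing (3.2) over the pairs gives
$$\nu(x)e(x,u)\ge\frac{c_0\kappa}{4b}\cdot\frac{c_0b}{4}\delta^{-n}\cdot\frac\delta4\Big(\frac\delta2\Big)^n\gtrsim\kappa\delta.$$
These states $x$ have total volume at least $2^{-n}c_0/4$.

The base instance does not depend on $u$, so the two Bellman equations yield
$$D(x)\ge\alpha\int D(y)P(y|x)\,dy+\alpha\max_u e(x,u).$$
Integrating against $\nu$, we obtain $2\varepsilon\ge c_2H\kappa\delta\ge c_2C_1\varepsilon$, with an absolute constant $c_2$ that does not depend on $C_1$. This is false once $C_1>2/c_2$. Q.E.D.

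**THEOREM 3.1** (lower bound under Assumptions 2.1 and 2.2). *For each $\theta\in(0,1]$ there is a $K_\theta$ such that, for $K\ge K_\theta$ and $\varepsilon$ below an absolute constant,*
$$\mathbf C_{\rm pow}\gtrsim(H^{1+\theta}/\varepsilon)^d.$$

*Proof.* We add a constant floor to a two-region instance of the kind used by Chow and Tsitsiklis. Let $f(t)=t_+^{1/\theta}$. Let $F$ be the probability density on $[0,1]$ proportional to $f(1/3-y)$, and let
$$G(x)=\frac{f(x-1/3)}{f(x-1/3)+f(2/3-x)}.$$
For $1/H\le\beta\le1/2$, define $g=G$ and
$$P(y|x)=\beta+(1-\beta)\big[(1-G(x))F(y)+G(x)F(1-y)\big].\tag{3.3}$$
The $\theta$th powers of $F$, $G$ and $1-G$ are bounded and Lipschitz. Each product in (3.3) therefore has gradient at most a constant times $P^{1-\theta}$. Since $P$ is bounded, this is a base instance for $K\ge K_\theta$.

We have $\int G(y)P(y|x)\,dy=\beta/2+(1-\beta)G(x)$ and $G(1-x)=1-G(x)$. Consequently,
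$$J^*=\frac{G}{1-\alpha+\alpha\beta}+\text{constant},\qquad \nu(y)=\beta+\frac{1-\beta}{2}\big(F(y)+F(1-y)\big).$$
Take $X=Y=[0,1/6]$ and $B=X\times[2/3,1]$, so that $b=1/6$. On $B$, the density $P$ equals its minimum $\beta$. Also $\nu\gtrsim1$ on $X$, and the difference of values in (3.1) is at least $1/(2\beta)$. Lemma 3.1 therefore applies with $\kappa=\omega(\beta)/\beta$. The choice $\beta=1/H$ gives $\kappa=H^\theta$. Q.E.D.

In the next proof, the single rare transition of (3.3) is replaced by a sequence of them.

**THEOREM 3.2** (lower bound under Assumptions 2.1 and 2.3). *There is a numerical constant $K_0$ such that, for $K\ge K_0$, $2\le L\le H$, and $\varepsilon$ below an absolute constant,*
$$\mathbf C_{\log}\gtrsim k^{d-1}(HL/\varepsilon)^d.$$

*Proof.* First use (3.3) with $f(t)=t_+$ and $\beta=1/L$. Then $\omega(P)\equiv1$, and the preceding argument, with $\kappa=L$, gives $\mathbf C_{\log}\gtrsim(HL/\varepsilon)^d$. We may therefore assume that $k$ exceeds a large numerical constant. Then $\gamma$ and $L$ are also large, $k\le L$, and $e^\gamma=L^k$. Until Lemma 3.1 is applied, all implied constants are numerical.

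Call a positive function $f$ *regular* if $|\nabla f|\lesssim\gamma f$. Sums, products and quotients of regular functions are regular, as are integrals over a parameter. Let $e_\gamma(t)=(\gamma/2)e^{-\gamma|t|}$. A convolution $f$ of a bounded nonnegative function with $e_\gamma$ satisfies $|f'|\le\gamma f$. We need four functions.

(i) Let $\varphi=\varphi_0*e_\gamma$, where $\varphi_0$ is 0 to the left of $3/8$, is 1 to the right of $5/8$, and is linear in between. Then $\varphi$ is increasing and 4-Lipschitz, and
$$\varphi(1-x)=1-\varphi(x),\qquad \varphi'\le\gamma\min\{\varphi,1-\varphi\},\qquad \varphi(x)=\varphi(0)e^{\gamma x}\ \ (x\le3/8).$$
As $\varphi(1/2)=1/2$, both $\varphi$ and $1-\varphi$ are at least $e^{-\gamma}$ on $[0,1]$.

(ii) Let $F$ now be the probability density on $[0,1]$ proportional to $(1/8-|\cdot|)_+*e_{2\gamma}$. It is regular, $F+|F'|\lesssim1$, and $F\gtrsim1$ on $[0,1/16]$. For $y\ge1/8$ it is proportional to $e^{-2\gamma y}$. Put
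$$\lambda=\int_0^1F\varphi\ \ge e^{-\gamma}\ge1/H.$$
Beyond $1/8$, the product $F\varphi$ decays at exponential rate at least $\gamma$, and at exactly that rate up to $3/8$. Hence at least half of $\lambda$ comes from $[0,3/16]$. In particular, $\lambda\le2\varphi(3/16)$.

(iii) Put $\Delta=4/k$, so that $e^{-\gamma\Delta}=L^{-4}$. Let $\pi$ be the probability density on $\mathbb R$ proportional to $\exp(-2\gamma\operatorname{dist}(t,[\Delta,5\Delta]))$. Its normalizing constant is $4\Delta+1/\gamma$. Thus $\pi$ is regular, $\pi\le L$, and
$$\pi\ge\frac1{5\Delta}\ \text{ on }[\Delta,5\Delta],\qquad e^{-\gamma t}\pi(t)\le L^{-3}\ \text{ for all }t,\qquad \int_{\Delta/2}^{6\Delta}\pi\ge1-L^{-4}.\tag{3.4}$$

(iv) Let $\chi(x)=1/(1+e^{256\gamma(x-5/16)})$. Both $\chi$ and $1-\chi$ are regular. We have $\chi\ge1-e^{-8\gamma}$ for $x\le9/32$, and $\chi\le e^{-8\gamma}$ for $x\ge11/32$.

The rare transitions are given by a Doob transform of the random walk with step density $\pi$:
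$$R(y|x)=\chi(x)\,\frac{\varphi(x)}{\varphi(y)}\,\pi(y-x),\qquad x,y\in[0,1].$$
This function is regular, and
$$R(y|x)\le L^{-2}(1-\varphi(x)).\tag{3.5}$$
Indeed, for $x\ge11/32$ we have $R/(1-\varphi(x))\le Le^{-6\gamma}$. For $x\le11/32$ we have $1-\varphi(x)\ge1/2$ and $R\le L^{-3}$. The last bound follows from (3.4) if $y\le3/8$, and from $\varphi(x)/\varphi(y)\le e^{-\gamma/32}\le L^{-4}$ otherwise.

The remaining probability is divided between the two ends of the interval. Define
$$a_0(x)=1-\varphi(x)-\int_0^1(1-\varphi(y))R(y|x)\,dy,\qquad a_1(x)=\varphi(x)-\int_0^1\varphi(y)R(y|x)\,dy,$$
$$P(y|x)=a_0(x)F(y)+a_1(x)F(1-y)+R(y|x).\tag{3.6}$$
By (3.5), $a_0\ge(1-\varphi)/2$ and $|a_0'|\lesssim\gamma(1-\varphi)$, so $a_0$ is regular. The identity
$$a_1(x)=\varphi(x)\Big[1-\chi(x)+\chi(x)\int_{\mathbb R\setminus[0,1]}\pi(y-x)\,dy\Big]$$
shows that $a_1$ is positive and regular. Thus $P$ is regular, and it integrates to 1 in $y$. Furthermore, $|\nabla R|\lesssim\gamma L^{-2}\le1$, so $a_0$, $a_1$ and $P$ have numerical Lipschitz constants. Since $\gamma\le L$, we conclude that $|\nabla P|\lesssim\min\{1,LP\}$.

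By symmetry, $\int F(1-y)\varphi(y)\,dy=1-\lambda$. Therefore
$$\int_0^1\varphi(y)P(y|x)\,dy=\varphi(x)+\lambda\big(a_0(x)-a_1(x)\big).\tag{3.7}$$
We choose the cost
$$g=(1-\alpha)\varphi/\lambda+\alpha(a_1-a_0).$$
Because $\lambda\ge1/H$, we have $|g|+|g'|\lesssim1$. Hence $(P,g)$ is a base instance for $K\ge K_0$. By (3.7), its solution is exactly $J^*=\varphi/\lambda$.

**LEMMA 3.2.** *The function $\zeta=\nu J^*$ satisfies $\zeta\gtrsim k$ on $[7/32,1/4]$.*

*Proof.* Integrating (3.7) against $\nu$ gives $\int\nu a_0=\int\nu a_1$. Since $a_0+a_1\ge1/2$, both integrals are at least $1/4$. Stationarity and (3.6) now give
$$\zeta(y)\ge\frac14\cdot\frac{F(y)\varphi(y)}{\lambda}+\int_0^1\zeta(x)\chi(x)\pi(y-x)\,dx,\qquad y\in[0,1].\tag{3.8}$$
Consider a random walk with initial density $F\varphi/\lambda$ and step density $\pi$. Kill it with probability $1-\chi(x)$ before a step from $x$, and also when it leaves $[0,1]$. Iterating (3.8) shows that $\int_I\zeta$ is at least one quarter of the expected number of its visits to $I$, for every interval $I\subset[0,1]$.

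Fix $y\in[7/32,1/4]$, and take $I=[y-9\Delta,y-3\Delta]\subset(3/16,1/4)$. With probability at least $1/2$, the walk starts in $[0,3/16]$. If it then survives and its steps lie in $[\Delta/2,6\Delta]$, it cannot jump over $I$, and it enters $I$ within $k$ steps. Each step before that entry fails these requirements with probability at most $2L^{-4}$. So $I$ is visited with probability at least $1/4$, and $\int_I\zeta\ge1/16$.

For each $x\in I$, the points $x'$ with both $x'-x$ and $y-x'$ in $[\Delta,5\Delta]$ form an interval of length at least $\Delta$. We have $\chi\ge1/2$ at all these points. Applying (3.8) twice gives
$$\zeta(y)\ge\frac1{16}\cdot\frac14\cdot\frac{\Delta}{(5\Delta)^2}\gtrsim k.$$
Q.E.D.

We now verify the hypotheses of Lemma 3.1 for
$$X=[7/32,1/4],\qquad Y=[0,1/16],\qquad B=\{(x,y):x\in X,\ \Delta\le y-x\le5\Delta\}.$$
Let $(x,y)\in B$ and $y'\in Y$. Then $P(y'|x)\ge a_0(x)F(y')\gtrsim1$, whereas
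$$P(y|x)\lesssim F(y)+\varphi(x)+L^{-2}\lesssim e^{-\gamma/8}+L^{-2}\lesssim L^{-2}.$$
Thus $P(y|x)\le1/L\le P(y'|x)$, and $\omega(P(y|x))\ge LR(y|x)$. By (i) and (ii), we also have $J^*(y')\le J^*(y)/2$ and $J^*(y)\ge1/2$. This proves (3.1). Finally,
$$\nu(x)\,\omega(P(y|x))\big(J^*(y)-J^*(y')\big)\ge\frac L2\,\zeta(x)\chi(x)\pi(y-x)\gtrsim Lk^2.\tag{3.9}$$
Lemma 3.1 applies with $b=2\Delta=8/k$ and $\kappa=Lk$. It gives $\mathbf C_{\log}\gtrsim k^{-1}(HLk/\varepsilon)^d$. Q.E.D.

The sensitive band occupies a fraction of order $1/k$ of the domain. A nonadaptive algorithm must also allow for its position being unknown.

**THEOREM 3.3** (nonadaptive lower bound under Assumptions 2.1 and 2.3). *There is a numerical constant $K_1$ such that, for $K\ge K_1$, $2\le L\le H$, and $\varepsilon$ below an absolute constant,*
$$\mathbf C^{\rm non}_{\log}\gtrsim k^{d}(HL/\varepsilon)^d.$$

*Proof.* By Theorem 3.2, we may assume that $k$ is large and use the instance (3.6). For $t\in[1/3,2/3]$, let
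$$\sigma_t(x)=\min\Big\{\frac xt,\ \frac{1-x}{1-t}\Big\}.$$
This map of $[0,1]$ is 3-Lipschitz and preserves Lebesgue measure. Hence $P(\sigma_t(y)|\sigma_t(x))$ and $g\circ\sigma_t$ form a base instance for $K\ge3K_0$. Its solution is $J^*\circ\sigma_t$ and its stationary density is $\nu\circ\sigma_t$. Put
$$X_t=[7t/32,\,t/4],\quad Y_t=[0,\,t/16],\quad B_t=\Big\{(x,y):x\in X_t,\ \Delta\le\frac{1-y}{1-t}-\frac xt\le5\Delta\Big\}.$$
Applied to each coordinate, $\sigma_t$ carries these sets to $X$, $Y$ and $B$. The band $B_t$ has slope at most 2 in absolute value and half-width $2\Delta(1-t)\asymp1/k$. Lemma 3.1 therefore applies for every $t$, with $\kappa=Lk$ and constants independent of $t$.

For fixed $x\ge7/96$ and $y\le1$, the expression $(1-y)/(1-t)-x/t$ has $t$-derivative at least $x/t^2>1/8$. So $B_t$ and $B_{t'}$ are disjoint when $|t-t'|\ge32\Delta$, and there are order $k$ disjoint bands.

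A nonadaptive algorithm uses the same points on all these instances. Let $Q=(HLk/\varepsilon)^d$. Either it uses at least $cQ$ points, or it places $\gtrsim Q/k$ points in each of the disjoint bands. In both cases it uses $\gtrsim Q$ points. Q.E.D.

### Remarks

1. For $L\ge H$, the class of Assumptions 2.1 and 2.3 contains the class with $L=H$ and is contained in the class with $\theta=1$. For large $K$ and small $\varepsilon$, its complexity is therefore of order $(H^2/\varepsilon)^d$.

2. Some restriction on $K$ is necessary, for the reason given by Chow and Tsitsiklis (1989, Remark 3). If $K<1$, then $P\ge1-K$, and the problem is mixing.

3. All the proofs allow $m=0$. The intermediate exponents and the advantage of adaptivity thus occur already for Fredholm equations with a stochastic kernel.

## 4. UPPER BOUNDS

Enlarging $K$ enlarges the classes, so we assume $K\ge1$. Our algorithms partition $S\times S\times U$ into cubes and query their centers. Let $\bar P$ be the resulting piecewise constant approximation of $P$, and let $\bar g$ be a piecewise constant approximation of $g$. The output is the solution $\tilde J$ of the finite control problem with cost $\bar g$ and density $\tilde P=\bar P/\int\bar P\,dy$.

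Fix an instance and write $J=J^*$. For $s=(x,u)$, let $\mathbb E$ denote expectation with respect to $P(\cdot|s)$, and define
$$v=\mathbb EJ,\qquad r(y)=|J(y)-v|,\qquad \tau=1+\mathbb Er,\qquad w(y)=\omega(P(y|s))\,r(y)+\tau.$$
For a convex function $\Phi$, let
$$\mathcal G(\Phi)=\mathbb E\,\Phi(J)-\Phi(v)\ge0.$$
All these quantities depend on $s$. The functions $\Phi$ used below depend on $J$ but not on $s$. They enter only the analysis.

The first lemma says that a local error is harmless if it is small compared with the gap in Jensen's inequality. Its proof uses a convex change of variable, a familiar device in comparison principles for partial differential equations.

**LEMMA 4.1.** *Let $\Phi$ be convex and 1-Lipschitz on $[\min J,\max J]$, let $\Gamma=1+\mathcal G(\Phi)$, and let $0<\eta\le1/2$. Suppose that, for every $s$,*
$$|\bar g-g|\le\eta,\qquad \int|\bar P-P|\,dy\le\frac12,\qquad \int|\bar P-P|\,(r+\tau)\,dy\le\frac{\eta\Gamma}3.\tag{4.1}$$
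*Then $\|\tilde J-J\|_\infty\le(4K+2)H\eta$.*

*Proof.* Extend $\Phi$ to a convex 1-Lipschitz function on $\mathbb R$, and subtract a constant so that $\Phi(0)=0$. The functions $\psi_\pm(t)=t\pm\eta\Phi(t)$ are increasing and $3/2$-Lipschitz.

For $f=\psi_\pm(J)-\mathbb E\psi_\pm(J)$, we have $|f|\le\frac32(r+\tau)$ and $\mathbb Ef=0$. Hence
$$\Big|\int f\tilde P\,dy\Big|\le2\Big|\int f\,(\bar P-P)\,dy\Big|\le\eta\Gamma.$$
Since $\mathbb E\psi_\pm(J)=\psi_\pm(v)\pm\eta(\Gamma-1)$, it follows that
$$\int\psi_+(J)\tilde P\,dy\ge\psi_+(v)-\eta,\qquad \int\psi_-(J)\tilde P\,dy\le\psi_-(v)+\eta.$$

Put $V=g+\alpha v$. Then $|V-v|\le2K$ and $(1-\alpha)|\Phi(v)|\le K$, so
$$|\psi_\pm(V)-g-\alpha\psi_\pm(v)|=\eta\,|\Phi(V)-\alpha\Phi(v)|\le3K\eta.$$
Also $\min_u\psi_\pm(V)=\psi_\pm(J)$, because $\psi_\pm$ is increasing. The Bellman operator $\tilde T$ of the finite problem therefore satisfies
$$\tilde T\psi_+(J)\ge\psi_+(J)-(3K+2)\eta,\qquad \tilde T\psi_-(J)\le\psi_-(J)+(3K+2)\eta.$$
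Iterating the monotone contraction $\tilde T$ gives
$$\psi_+(J)-(3K+2)H\eta\le\tilde J\le\psi_-(J)+(3K+2)H\eta.$$
To finish, note that $|\psi_\pm(J)-J|\le KH\eta$. Q.E.D.

We need convex functions that have small slope but a large gap at every $s$. We obtain them by concentrating curvature near the values that $J$ takes on sets of large volume. For $\beta\in[0,1]$, let $f_\beta''(t)=(1+|t|)^{\beta-1}$ with $f_\beta(0)=f_\beta'(0)=0$, and define
$$\Psi_\beta(t)=\int_Sf_\beta\big(t-J(y')\big)\,dy'.$$
Write $\operatorname{osc}J=\max J-\min J$. On $[\min J,\max J]$ we have
$$|\Psi_\beta'|\le\int_0^{\operatorname{osc}J}(1+t)^{\beta-1}dt.\tag{4.2}$$

**LEMMA 4.2.** *For every $s$,*
$$\mathbb E\,r^{1+\beta}\lesssim1+\mathcal G(\Psi_\beta),\qquad \mathbb E\Big[r\log\Big(1+\frac r{6\tau}\Big)\Big]\lesssim\mathcal G(\Psi_0).$$

*Proof.* By Markov's inequality, the set $A=\{y':r(y')\le2\tau\}$ has probability at least $1/2$. Since $P\le M$,
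$$\operatorname{vol}A\ge1/(2M).\tag{4.3}$$
Hence $\Psi_\beta''(t)\ge(2M)^{-1}(3\tau+|t-v|)^{\beta-1}$. Taylor's formula at $v$ gives
$$\mathcal G(\Psi_\beta)\ge\frac1{2M}\,\mathbb E\int_0^r(r-t)(3\tau+t)^{\beta-1}dt.$$
For $\beta=0$, restricting the integral to $t\le r/2$ proves the second assertion.

For any $\beta$, the integral is at least $r^{1+\beta}/26$ when $r\ge\tau/4$. Thus
$$\mathbb Er^{1+\beta}\le52M\,\mathcal G(\Psi_\beta)+(\tau/4)^{1+\beta}.$$
By convexity, $(\tau/4)^{1+\beta}\le\frac14(1+\mathbb Er^{1+\beta})$, and the first assertion follows. Q.E.D.

From now on, $\eta=\varepsilon/((4K+2)H)$, and $c\le1$ is a sufficiently small absolute constant.

**THEOREM 4.1** (upper bound under Assumptions 2.1 and 2.2). *For every $K$ and $\theta\in(0,1]$,*
$$\mathbf C^{\rm non}_{\rm pow}\lesssim(H^{1+\theta}/\varepsilon)^d.$$

*Proof.* By (4.2), $\Phi=\Psi_\theta/(CH^\theta)$ is 1-Lipschitz for a suitable absolute constant $C$. Lemma 4.2 gives $\mathbb Er^{1+\theta}\lesssim H^\theta\Gamma$, and hence also $\tau\lesssim H^\theta\Gamma$. Distinguishing the cases $pr\ge1$ and $pr<1$, we see that
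$$p^{1-\theta}r\le p\,r^{1+\theta}+r^\theta.$$
Since $r\le2KH$, it follows that $\int w\,dy\lesssim H^\theta\Gamma$.

Use a uniform grid of side $h=1/\lceil H^\theta/(c\eta)\rceil$. On the cube containing a point $z$, we have $P^\theta\le P(z)^\theta+Kh$. By (2.1), this implies $|\bar P-P|\lesssim h\,\omega(P)+h^{1/\theta}$. Therefore
$$\int|\bar P-P|\,(r+\tau)\,dy\lesssim hH^\theta\Gamma+h^{1/\theta}H\lesssim c\eta\Gamma.$$
For small $c$, all the conditions (4.1) hold. Lemma 4.1 bounds the error by $\varepsilon$, and the number of queries is $h^{-d}$. Q.E.D.

**THEOREM 4.2** (upper bounds under Assumptions 2.1 and 2.3). *For every $K$ and $2\le L\le H$,*
$$\mathbf C^{\rm non}_{\log}\lesssim k^d(HL/\varepsilon)^d,\qquad \mathbf C_{\log}\lesssim k^{d-1}(HL/\varepsilon)^d.$$

*Proof.* Let $q=d/(d+1)$ and $\|w\|_q=(\int w^q\,dy)^{1/q}$. The integral of $w$ governs a uniform grid, while $\|w\|_q$ governs a locally refined one. We first bound both.

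**LEMMA 4.3.** *There is a convex 1-Lipschitz function $\Phi$ on $[\min J,\max J]$ such that, for every $s$, with $\Gamma=1+\mathcal G(\Phi)$,*
$$\tau\lesssim L\Gamma,\qquad \int w\,dy\lesssim Lk\,\Gamma,\qquad \|w\|_q\lesssim Lk^{1-1/d}\,\Gamma.$$

*Proof.* Assumption 2.3 gives $P\ge e^{-KL}$. Equation (1.1) then yields $\operatorname{osc}J\le2K+(1-e^{-KL})\operatorname{osc}J$. Hence $\operatorname{osc}J\le2K\min\{e^{KL},H\}$, and (4.2) gives $|\Psi_0'|\lesssim\gamma$. For a suitable absolute constant $C$, we may therefore take
$$\Phi=\frac{\Psi_0}{C\gamma}+\frac\Xi2,\qquad \Xi(t)=\int_S\int_S\Big|t-\frac{J(y')+J(y'')}2\Big|\,dy'dy''.$$
Then $\mathcal G(\Psi_0)\lesssim\gamma\Gamma$ and $\mathcal G(\Xi)\le2\Gamma$. Lemma 4.2 gives $\tau\lesssim\gamma\Gamma\le L\Gamma$, which is the first assertion.

For the second, use $\omega\le1$ where $r\le6\sqrt L\,\tau$, and $\omega(p)\le Lp$ elsewhere. By Lemma 4.2,
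$$\int w\,dy\lesssim\sqrt L\,\tau+\frac L{\log L}\,\mathbb E\Big[r\log\Big(1+\frac r{6\tau}\Big)\Big]\lesssim\frac{L\gamma}{\log L}\,\Gamma=Lk\Gamma.$$

For the third, let $S_\pm=\{y:\pm(J(y)-v)\ge4\tau\}$. For $y\in S_\pm$, define its rank by
$$\operatorname{rk}(y)=\operatorname{vol}\{y''\in S_\pm: r(y'')\le r(y)\},$$
with the same choice of sign. Take $y''$ in this last set and $y'$ in the set $A$ of (4.3). The midpoint $t_0=(J(y')+J(y''))/2$ lies on the same side of $v$ as $J(y)$, and
$$\tau\le|t_0-v|\le\tfrac34r(y).$$
At $J(y)$, the function $|t-t_0|$ therefore exceeds its supporting line at $v$ by at least $r(y)/2$. For all other triples $(y,y',y'')$, the excess is nonnegative. Integrating and using (4.3), we obtain
$$\int_{S_+\cup S_-}r\,\operatorname{rk}\,P\,dy\le4M\,\mathcal G(\Xi)\lesssim\Gamma.\tag{4.4}$$

Let $\rho=1/k+\operatorname{rk}$ on $S_+\cup S_-$. Let $\rho=1$ elsewhere, where $w\le5\tau$. The first two assertions and (4.4) give
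$$\int\rho w\,dy\le6\tau+\frac1k\int w\,dy+L\int_{S_+\cup S_-}r\,\operatorname{rk}\,P\,dy\lesssim L\Gamma.$$
In each of $S_+$ and $S_-$, the points of rank at most $t$ have volume at most $t$. Since $d\ge2$,
$$\int\rho^{-d}dy\le1+2\int_0^1(1/k+t)^{-d}dt\le3k^{d-1}.$$
Hölder's inequality now yields
$$\|w\|_q\le\Big(\int\rho w\,dy\Big)\Big(\int\rho^{-d}dy\Big)^{1/d}\lesssim Lk^{1-1/d}\Gamma.$$
Q.E.D.

Consider a partition into cubes of side at most $1/(KL)$, and let $h(y,s)$ be the side of the cube containing $(y,s)$. On each cube, $P$ varies by a factor of at most $e$. By (2.1), $|\bar P-P|\lesssim h(y,s)\,\omega(P)$, so
$$\int|\bar P-P|\,(r+\tau)\,dy\lesssim\int h(y,s)\,w\,dy.\tag{4.5}$$
By Lemma 4.3, the uniform grid of side $1/\lceil Lk/(c\eta)\rceil$ satisfies (4.1). This proves the nonadaptive bound.

The adaptive algorithm has two rounds.

*First round.* Use the coarser uniform grid of side $h=1/\lceil L/(c\eta)\rceil$. Denote the resulting objects by $\bar P_1$, $\tilde P_1$ and $J_1$. Conditions (4.1) hold with $k\eta$ in place of $\eta$. Also $k\eta\le1/2$, because $k\le H$. Lemma 4.1 gives
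$$\|J_1-J\|_\infty\le k\varepsilon\lesssim L.$$
The algorithm computes
$$v_1=\int J_1\tilde P_1\,dy,\qquad w_1=1+\omega(\bar P_1)\,|J_1(y)-v_1|,\qquad W=\|w_1\|_q.$$
These functions are constant on each cube of the grid. We have $|v_1-v|\lesssim L+hH\lesssim L$ and $|\omega(\bar P_1)-\omega(P)|\,r\lesssim LhH\lesssim1$. Thus $|w_1-w|\lesssim L+\tau\lesssim L\Gamma$. Together with Lemma 4.3, this gives
$$w\lesssim w_1+L\Gamma,\qquad W\lesssim Lk^{1-1/d}\Gamma.\tag{4.6}$$

*Second round.* Divide each cube into $N^d$ equal cubes, where
$$N=\big\lceil k^{1-1/d}\,(w_1/W)^{1/(d+1)}\big\rceil.$$
Query their centers, keep the approximation $\bar g$ from the first round, and solve the resulting finite problem.

For each $s$ we have $\int(w_1/W)^q\,dy=1$. The number of new queries is therefore
$$h^{-d}\iint N^d\,dy\,ds\le2^d(1+k^{d-1})\,h^{-d}\lesssim k^{d-1}(HL/\varepsilon)^d.$$
By (4.6), the right-hand side of (4.5) satisfies
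$$\int\frac hN\,w\,dy\lesssim hL\Gamma+h\,k^{-1+1/d}\,W^{1/(d+1)}\int w_1^q\,dy=hL\Gamma+h\,k^{-1+1/d}\,W\lesssim c\eta\Gamma.$$
The implied constants in this estimate do not depend on $c$. For small $c$, conditions (4.1) hold, and Lemma 4.1 bounds the final error by $\varepsilon$. Q.E.D.

## 5. DISCUSSION

For large $K$ and small $\varepsilon$, Sections 3 and 4 together establish (1.2) and (1.3), with no logarithmic gaps. They show how far the lower bound $(H^2/\varepsilon)^d$ can be strengthened along our two scales. It persists under a log-Lipschitz constant of order $H$. It fails under every log-Lipschitz constant of smaller order, and when $P^\theta$ is Lipschitz for a fixed $\theta<1$. They also show that two rounds of queries obtain the whole benefit of adaptivity, up to a constant factor.

Three questions are not settled here.

(a) We have counted queries only. The finite problems of Section 4 can be solved by standard methods, but we have not shown that a matching number of arithmetic operations suffices.

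(b) The lower bounds concern deterministic algorithms. The randomized complexity of these classes is a separate problem.

(c) Condition (2.1) makes sense for every concave nondecreasing $\omega$. Our two families exhibit two sources of difficulty: one very rare transition, and a long sequence of moderately rare ones. We do not know whether these two determine the complexity for every $\omega$.

## REFERENCES

Azar, M. G., Munos, R., and Kappen, H. J. (2013), Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model, *Machine Learning* **91**, 325–349.

Belomestny, D. (2026), The cost of solving a discounted Bellman equation at one state, arXiv:2612.24076.

Chow, C.-S., and Tsitsiklis, J. N. (1989), The complexity of dynamic programming, *J. Complexity* **5**, 466–488.

Chow, C.-S., and Tsitsiklis, J. N. (1991), An optimal one-way multigrid algorithm for discrete-time stochastic control, *IEEE Trans. Automat. Control* **36**, 898–914.

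Mathé, P., and Novak, E. (2007), Simple Monte Carlo and the Metropolis algorithm, *J. Complexity* **23**, 673–696.

O'Cinneide, C. A. (1993), Entrywise perturbation theory and error analysis for Markov chains, *Numer. Math.* **65**, 109–120.

Rawat, P. (2026), A survey of reinforcement learning for economics, arXiv:2603.08956.

Rust, J. (1997), Using randomization to break the curse of dimensionality, *Econometrica* **65**, 487–516.

Solan, E. (2003), Continuity of the value of competitive Markov decision processes, *J. Theoret. Probab.* **16**, 831–845.

Thiede, E., Van Koten, B., and Weare, J. (2015), Sharp entrywise perturbation bounds for Markov chains, *SIAM J. Matrix Anal. Appl.* **36**, 917–941.

Whitt, W. (1978), Approximations of dynamic programs, I, *Math. Oper. Res.* **3**, 231–243.
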